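# MINIMAX LIMITS OF DIRICHLET IMPORTANCE SAMPLING FOR LATENT DIRICHLET ALLOCATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Dirichlet proposal can estimate the likelihood of a held-out document under Latent Dirichlet Allocation (LDA) with nearly bounded relative error, provided the topics and word frequencies are nondegenerate and stay fixed as the length $n$ grows. We determine how much of this gain can hold uniformly over topics and documents. For any fixed number of topics $K\ge3$ and any fixed Dirichlet prior, the worst-case relative second moment of the best mixture of $M\ge2$ Dirichlet proposals is, up to constant factors,

$$\max_{1\le j\le K-1}\left(\sqrt n\,/\,M^{1/j}\right)^{K-1-j}.$$

Uniformly bounded relative error therefore takes order $n^{(K-2)/2}$ components. The lower bound on the number of samples survives truncation and adaptation. It shows that two nearly equal topics can limit every single Dirichlet proposal to a constant-factor saving over plain Monte Carlo.

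## 1 INTRODUCTION

Topic models fitted by Latent Dirichlet Allocation (Blei et al. 2003) are commonly compared through the probability they assign to held-out documents (Wallach et al. 2009). This probability is an integral over the simplex of topic proportions. The integrand is sharply peaked for a long document, so draws from the prior rarely land where it matters. The natural remedy is to draw from another Dirichlet distribution, or from a mixture of them. The zero-variance proposal is itself such a mixture, with order $n^{K-1}$ components for $n$ words and $K$ topics.

Glasserman and Lee (2025) use one truncated Dirichlet proposal with concentration of order $\sqrt n$. For a nondegenerate interior maximizer, they show that it multiplies the mean squared error (MSE) of plain Monte Carlo by $\Theta(n^{-(K-1)/4})$. Lee (2026) raises the concentration to $n^a$ for any $a<1$, obtains the factor $\Theta(n^{-a(K-1)/2})$, and also treats boundary maximizers. Both analyses hold the topics and word frequencies fixed. Mixture proposals have a long history in simulation (Sadowsky and Bucklew 1990; Hesterberg 1995), and Ma et al. (2024) bound the number of components needed to approximate Gaussian location mixtures. For LDA, Sontag and Roy (2011) prove hardness results in which $K$ is part of the input. We know of no earlier lower bound for the class of Dirichlet mixture proposals.

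In this paper, we fix $K\ge3$ and the prior, and we find the exact order of the worst-case second moment attainable with $M\ge2$ Dirichlet components. The lower bound comes from documents that fail to distinguish some of the topics. The posterior then lies along a ridge, whereas a Dirichlet distribution in the interior of the simplex has about the same width in every direction. The matching upper bound is the harder part. It holds for every topic matrix and document, including those whose posterior lies near the boundary, and it loses no logarithmic factor.

The result also gives a new meaning to the choices in Glasserman and Lee (2025). They adopt the scale $\sqrt n$ mainly so that a Laplace approximation applies, and their estimator needs order $n^{(K-1)/4}$ draws on a fixed instance. For odd $K$, we show that $n^{(K-1)/4}$ is the minimax number of Dirichlet density evaluations. We also show that, on the hard instances, a mixture attaining the minimax sum of components and draws must use concentrations of order $\sqrt n$.

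## 2 HELD-OUT LIKELIHOOD IN LDA

Throughout, $K\ge3$ and the prior parameter $\alpha\in(0,\infty)^K$ are fixed, and $d=K-1$. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $K$ and $\alpha$. We write $x\asymp y$ for $cy\le x\le Cy$, and $|\cdot|$ for the Euclidean norm.

### 2.1 Dirichlet Distributions

Let $\Delta$ be the simplex of probability vectors in $\mathbb R^K$. For $\gamma\in(0,\infty)^K$, the Dirichlet density with respect to Lebesgue measure in any $d$ of the coordinates is

$$\mathrm{Dir}_\gamma(\theta)=\frac{\Gamma(\sum_k\gamma_k)}{\prod_k\Gamma(\gamma_k)}\prod_{k=1}^K\theta_k^{\gamma_k-1}.$$

Its *concentration* is $\sum_k\gamma_k$ and its mean is $\gamma/\sum_k\gamma_k$. Let $\mathcal D_M$ be the set of mixtures of at most $M$ Dirichlet densities. We use the same symbol for a density and its measure.

### 2.2 The Quantity to Be Estimated

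An *instance of length $n$* consists of topics $\phi_1,\dots,\phi_K$, which are strictly positive probability vectors on a vocabulary of any size $V$, together with word counts $n_v$ that sum to $n$. The likelihood, held-out probability and posterior density are

$$L(\theta)=\prod_{v=1}^V\Big(\sum_{k=1}^K\theta_k\phi_k(v)\Big)^{n_v},\qquad Z=\int L\,\mathrm{Dir}_\alpha,\qquad \pi=\frac{L\,\mathrm{Dir}_\alpha}{Z}.$$

In the notation of Glasserman and Lee (2025), $L=e^{nH}$ and $Z=p(w|\phi)$. Their conditions are:

(A1) The maximizer $\theta^*$ of $L$ has all coordinates larger than the truncation level $\varepsilon$.

(A2) The matrix $[\phi_k(v)]$ has rank $K<V$.

## 3 DIRICHLET MIXTURE ESTIMATORS

We consider estimators of the form

$$\hat p=\frac1N\sum_{i=1}^N\chi_i(\theta^{(i)})\,L(\theta^{(i)})\frac{\mathrm{Dir}_\alpha(\theta^{(i)})}{q_i(\theta^{(i)})},\qquad \theta^{(i)}\sim q_i\in\mathcal D_M,\quad 0\le\chi_i\le1. \tag{1}$$

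The factors $\chi_i$ allow any truncation of the simplex and any clipping of the weights. Both $q_i$ and $\chi_i$ may depend on the whole instance and on the earlier draws. The estimator is *static* if the draws are independent and use one nonrandom pair $(q,\chi)$. Plain Monte Carlo is static with $M=1$, as are the importance sampling estimators of Glasserman and Lee (2025) and Lee (2026).

## 4 EFFICIENCY METRIC

A static estimator with $\chi=1$ is unbiased, and

$$\frac{\mathrm{Var}(\hat p)}{Z^2}=\frac{R(q)-1}{N},\qquad\text{where}\quad R(q)=\int\frac{\pi^2}{q}.$$

Since $N\ge1$, a fixed relative root mean squared error takes order $R(q)$ draws. We study

$$R^*(n,M)=\sup_{\text{instances of length }n}\ \inf_{q\in\mathcal D_M}R(q).$$

The proposal is thus chosen after the instance is known.

The supremum is what makes a lower bound possible. Suppose instead that $H$ is fixed, (A1) holds, and the Hessian is negative definite. Then $H(\theta^*)-H(\theta)\ge\min\{a\,\mathrm{KL}(\theta^*\|\theta),b\}$ for some $a,b>0$, where KL is the Kullback–Leibler divergence. So $L\,\mathrm{Dir}_\alpha/L(\theta^*)$ lies below a combination of $\mathrm{Dir}_{\alpha+an\theta^*}$ and $\mathrm{Dir}_\alpha$ of total mass $O(n^{-d/2})$, which is the order of $Z/L(\theta^*)$. A defensive mixture in the sense of Hesterberg (1995) therefore has bounded $R(q)$, with a bound that depends on $H$.

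## 5 MINIMAX EFFICIENCY

The rates in our results are

$$\Psi_j(n,M)=\left(\frac{\sqrt n}{M^{1/j}}\right)^{d-j},\qquad \Psi(n,M)=\max_{1\le j\le d}\Psi_j(n,M).$$

Note that $\Psi\ge\Psi_d=1$. Proofs are deferred to the appendix.

For $1\le j\le d-1$, write $y=(\theta_{j+2},\dots,\theta_K)\in\mathbb R^{d-j}$. The lower bound uses the following ridge condition, with a constant $\Lambda\ge1$.

(R$_j$) There is a point $\theta^\circ\in\Delta$, with all coordinates at least $1/\Lambda$, such that for all $\theta\in\Delta$,

$$\Lambda^{-1}e^{-\Lambda n|y-y^\circ|^2}\le\frac{L(\theta)}{L(\theta^\circ)}\le\Lambda e^{-n|y-y^\circ|^2/\Lambda}.$$

Under this condition the document determines the total weight of the first $j+1$ topics, but says little about how it is divided among them. Section 6 shows that (R$_j$) is compatible with (A1) and (A2), and that it is typical when topics nearly coincide.

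We first show that any $M$ Dirichlet distributions nearly miss most of a ridge. Let $\omega(x)=x^{(d-j)/2}e^{-x/4}$, which is bounded on $[0,\infty)$.

**Lemma 1** Suppose (R$_j$) holds. There are positive constants $n_0,c_0,C$, depending only on $K,\alpha,\Lambda$, with the following property. For $n\ge n_0$ and any Dirichlet parameters $\gamma^1,\dots,\gamma^M$, there is a set $A\subset\Delta$ with $\pi(A)\ge15/16$ and

$$\mathrm{Dir}_{\gamma^i}(A)\le\frac{C\,\omega(\kappa_is^2)}{\Psi_j(n,M)},\qquad i=1,\dots,M,$$

where $\kappa_i=\max\{1,\sum_k\gamma^i_k\}$ and $s=c_0M^{-1/j}$.

**Theorem 1** Suppose (R$_j$) holds, $n\ge n_0$ and $M\ge1$. With constants depending only on $K,\alpha,\Lambda$:

(i) Every estimator (1) with $N\le c\,\Psi_j(n,M)$ satisfies $P(\hat p<Z/2)\ge3/4$.

(ii) Every $q\in\mathcal D_M$ has $R(q)\ge c\,\Psi_j(n,M)$, and every static estimator (1) has

$$\frac{\mathrm{MSE}(\hat p)}{Z^2}\ge\min\left\{\frac14,\ \frac{c\,\Psi_j(n,M)-1}{N}\right\}.$$

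(iii) Plain Monte Carlo has $R(\mathrm{Dir}_\alpha)\le C\,\Psi_j(n,1)$.

On a ridge, a single Dirichlet proposal thus needs the same order of draws as plain Monte Carlo, whatever its mean, concentration and truncation. The next result shows that no instance is harder than a ridge.

**Theorem 2** For every instance of length $n\ge1$ and every $M\ge2$, there is a $q\in\mathcal D_M$ such that

$$\pi(\theta)\le C\,\Psi(n,M)\,q(\theta)$$

throughout the interior of $\Delta$. In particular, $R(q)\le C\,\Psi(n,M)$.

Theorem 2 needs neither (A1) nor (A2), and the resulting estimator is unbiased. The two theorems together give our main result.

**Corollary 1** For all $n\ge1$ and $M\ge2$,

$$R^*(n,M)\asymp\max_{1\le j\le K-1}\left(\frac{\sqrt n}{M^{1/j}}\right)^{K-1-j}.$$

For $n\ge2K$, the same holds if the supremum is restricted to instances satisfying (A1) and (A2), for any $\varepsilon<1/K$. In particular, $R^*(n,M_n)$ is bounded if and only if $M_n=\Omega(n^{(K-2)/2})$.

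There are two natural ways to charge for components. Direct evaluation of $q$ takes $M$ Dirichlet density evaluations per draw, so fixed accuracy costs order $M\,R(q)$. If each component and each draw is charged only once, it costs order $M+R(q)$.

**Corollary 2** Let $\tau=\lfloor d^2/4\rfloor/(2d)$. Then

$$\min_{M\ge2}M\,R^*(n,M)\asymp n^{2\tau},\qquad \min_{M\ge2}\,\{M+R^*(n,M)\}\asymp n^{\tau},$$

and $M\asymp n^\tau$ attains both orders. For odd $K$, these orders are $n^{(K-1)/4}$ and $n^{(K-1)/8}$.

**Corollary 3** Let $K$ be odd and suppose (R$_{d/2}$) holds. For every $b\ge1$ there is a $b'=b'(K,\alpha,\Lambda,b)$ such that the following holds for $n\ge b'$. If $q\in\mathcal D_M$ and $M+R(q)\le b\,n^{(K-1)/8}$, then the components of $q$ with concentration in $[\sqrt n/b',\,b'\sqrt n]$ have total weight at least $1/b'$.

*Remark.* Theorem 1 does not conflict with the limits in Glasserman and Lee (2025) and Lee (2026), because the function $H$ varies with $n$ in our examples. Also, neither cost in Corollary 2 includes the work of finding the mixture.

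## 6 EXAMPLES

### 6.1 A Fixed Topic Matrix

A ridge can occur with distinct, fixed topics if the words that separate some of them are scarce in the document.

**Proposition 1** For each $1\le j\le d-1$, there is a topic matrix with $V=2K+1$ that satisfies (A2) and has the following property. For every $n\ge2K$, some document of length $n$ has the unique maximizer $\theta^*=(1/K,\dots,1/K)$ and satisfies (R$_j$), with $\Lambda$ depending only on $K$.

### 6.2 Documents Drawn from the Model

Ridges also occur for typical documents when topics nearly coincide, as they may when a model has more topics than it needs.

**Proposition 2** Let $1\le j\le d-1$. Fix strictly positive topics $\phi^0_k$ such that $\phi^0_1=\dots=\phi^0_{j+1}$ and $\phi^0_{j+1},\dots,\phi^0_K$ are linearly independent. For each $n$, draw a document of length $n$ from the LDA model with prior $\mathrm{Dir}_\alpha$ and topics $\phi_k=\phi^0_k+O(n^{-1/2})$. For every $\delta>0$ there is a $\Lambda$ such that, for all large $n$, condition (R$_j$) holds with probability at least $1-\delta$.

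### 6.3 Five Topics

The synthetic experiments of Glasserman and Lee (2025) use $K=5$. For this case and $2\le M\asymp n^m$, Corollary 1 gives the following rates.

| Range of $m$ | Order of $R^*(n,M)$ | Topics confounded in the hardest instance |
|---|---|---|
| $0\le m\le1/4$ | $n^{3/2-3m}$ | 2 |
| $1/4\le m\le3/4$ | $n^{1-m}$ | 3 |
| $3/4\le m\le3/2$ | $n^{1/2-m/3}$ | 4 |
| $m\ge3/2$ | $1$ | not applicable |

## 7 CONCLUSION

For fixed $K\ge3$ and a fixed prior, we determined the worst-case trade-off between the number of Dirichlet components and the second moment of importance sampling for LDA. Beating it requires leaving the class (1), for example through proposals whose shape can follow a ridge. The dependence of the constants on $K$ remains open, as does a fast method for finding a near-optimal mixture.

## A APPENDIX

### A.1 A Bound on Dirichlet Densities

**Lemma 2** Let $\mathrm{Dir}_\gamma$ have mean $\xi$, and let $\kappa=\max\{1,\sum_k\gamma_k\}$. Then, with $C$ depending only on $K$,

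$$\mathrm{Dir}_\gamma(\theta)\le C\,\kappa^{d/2}e^{-\kappa|\theta-\xi|^2/2}\prod_k\theta_k^{-1}.$$

*Proof.* For all $x>0$, the ratio $\Gamma(x)/(\sqrt{2\pi}\,x^{x-1/2}e^{-x})$ lies between $1$ and $e^{1/(12x)}$ (Gordon 1994). If $\sum_k\gamma_k\ge1$, this gives

$$\mathrm{Dir}_\gamma(\theta)\le C\,\kappa^{d/2}e^{-\kappa\,\mathrm{KL}(\xi\|\theta)}\prod_k\frac{\sqrt{\xi_k}}{\theta_k},$$

and Pinsker's inequality gives the claim.

If $x=\sum_k\gamma_k<1$, then $\Gamma(x)\le1/x$ and $1/\Gamma(\gamma_k)\le2x$. The density is then at most $2^K\prod_k\theta_k^{-1}$, which suffices because $|\theta-\xi|^2\le2$. ∎

### A.2 The Lower Bound

In this subsection, constants may also depend on $\Lambda$. Put $\ell=d-j$ and use the coordinates $(u,y)$, where $u=(\theta_1,\dots,\theta_j)$.

*Proof of Lemma 1.* Under $\mathrm{Dir}_\alpha$, the vector $(1-\sum_ky_k,\,y)$ is Dirichlet. It is independent of $\tilde\theta=(\theta_1,\dots,\theta_{j+1})/(\theta_1+\dots+\theta_{j+1})$, which is also Dirichlet.

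Let $\rho=1/(2K\Lambda)$. When $|y-y^\circ|\le\rho$, all coordinates of $(1-\sum_ky_k,\,y)$ are at least $1/(2\Lambda)$, so the prior density of $y$ lies between $c$ and $C$. Integrating the lower bound in (R$_j$) over $|y-y^\circ|\le\rho/\sqrt n$ gives $Z\ge cL(\theta^\circ)n^{-\ell/2}$. Hence

$$\pi(\theta)\le Cn^{\ell/2}e^{-n|y-y^\circ|^2/\Lambda}\,\mathrm{Dir}_\alpha(\theta). \tag{2}$$

For $b>0$, it follows that

$$\pi\big(|y-y^\circ|>b/\sqrt n\big)\le C\int_{x\in\mathbb R^\ell,\ |x|>b}e^{-|x|^2/\Lambda}dx+Cn^{\ell/2}e^{-n\rho^2/\Lambda}.$$

Choose $b$ and then $n_0$ so that, for $n\ge n_0$, this is at most $1/64$ and $b/\sqrt n\le\rho$. By (2) and independence,

$$\pi\big(|y-y^\circ|\le\rho,\ \min_k\tilde\theta_k<\delta\big)\le C\,\mathrm{Dir}_\alpha\big(\min_k\tilde\theta_k<\delta\big)\le1/64$$

for a small enough constant $\delta\in(0,1)$. Therefore

$$A_0=\{\theta\in\Delta:\ |y-y^\circ|\le b/\sqrt n,\ \min_k\theta_k\ge\delta/(2\Lambda)\}$$

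has $\pi(A_0)\ge31/32$. On $A_0$, (2) gives $\pi\le Cn^{\ell/2}$.

Let $u^i$ consist of the first $j$ coordinates of the mean of $\mathrm{Dir}_{\gamma^i}$, and set

$$A=\{\theta\in A_0:\ |u-u^i|\ge s\ \text{ for } i=1,\dots,M\}.$$

The set $A_0\setminus A$ has volume at most $CMs^jn^{-\ell/2}$. So $\pi(A_0\setminus A)\le Cc_0^j\le1/32$ for small enough $c_0$, and $\pi(A)\ge15/16$. Finally, Lemma 2 gives

$$\mathrm{Dir}_{\gamma^i}(A)\le Cn^{-\ell/2}\kappa_i^{d/2}\int_{x\in\mathbb R^j,\ |x|\ge s}e^{-\kappa_i|x|^2/2}dx\le Cn^{-\ell/2}\kappa_i^{\ell/2}e^{-\kappa_is^2/4}=\frac{C\,\omega(\kappa_is^2)}{(s\sqrt n)^{\ell}}.$$

The denominator equals $c_0^\ell\,\Psi_j(n,M)$. ∎

*Proof of Theorem 1.* Lemma 1 assigns to each $q\in\mathcal D_M$ a set $A(q)$, defined explicitly from the component means, with $\pi(A(q))\ge15/16$ and $q(A(q))\le C/\Psi_j$.

(i) We argue as in the necessity proof of Chatterjee and Diaconis (2018). Condition each draw on the past. The probability that $\theta^{(i)}\in A(q_i)$ for some $i$ is at most $CN/\Psi_j$, which is at most $1/8$ if $c$ is small. The draws with $\theta^{(i)}\notin A(q_i)$ contribute at most $Z/16$ to $\mathbb E\hat p$. By Markov's inequality, their contribution to $\hat p$ reaches $Z/2$ with probability at most $1/8$. Outside these two events, $\hat p<Z/2$.

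(ii) With $A=A(q)$, the Cauchy–Schwarz inequality gives

$$(15/16)^2\le\pi(A)^2\le R(q)\,q(A), \tag{3}$$

which proves the first claim. For the second, let $Y=\chi(\theta)\pi(\theta)/q(\theta)$ with $\theta\sim q$, so that $\mathbb EY\le1$. If $\mathbb EY\le1/2$, the squared relative bias is at least $1/4$. Otherwise $\mathbb E[Y\mathbf 1_A]\ge7/16$. Then $\mathbb EY^2\ge(7/16)^2/q(A)\ge c\Psi_j$, and $\mathrm{Var}(Y)\ge c\Psi_j-1$.

(iii) By (2), $\pi/\mathrm{Dir}_\alpha\le Cn^{\ell/2}=C\Psi_j(n,1)$. ∎

### A.3 Balls and Dirichlet Envelopes

Appendices A.3–A.7 prove Theorem 2. We cover all level sets of the likelihood from one family of $O(M)$ balls of different sizes, and then replace each ball by a Dirichlet density.

Let $\beta_k=\min\{\alpha_k,1/2\}$, and let $\mu$ be the measure $\mathrm{Dir}_\beta$. Let $f$ be the multiple of $L(\theta)\prod_k\theta_k^{\alpha_k-\beta_k}$ whose maximum on $\Delta$ is one. Then

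$$\pi=f\,\mathrm{Dir}_\beta/z,\qquad z=\int f\,d\mu.$$

The function $f$ is continuous and log-concave. It is also a finite nonnegative combination of monomials with nonnegative real exponents and total degree $\nu=n+\sum_k(\alpha_k-\beta_k)$. Put $r=\nu^{-1/2}$, so that $r\le1$ and $r\asymp n^{-1/2}$.

Balls, diameters and neighborhoods now refer to the metric

$$h(\theta,\eta)=\max_k\big|\sqrt{\theta_k}-\sqrt{\eta_k}\big|.$$

Write $B(\xi,s)$ for the closed ball in $\Delta$. Every ball of radius at least one equals $\Delta$. We will use the standard inequality $\mathrm{KL}(\xi\|\theta)\ge\sum_k(\sqrt{\xi_k}-\sqrt{\theta_k})^2\ge h(\xi,\theta)^2$.

**Lemma 3** If $0<s'\le s$ and $h(\xi,\eta)\le s$, then $\mu(B(\xi,s))\le C(s/s')^d\,\mu(B(\eta,s'))$.

*Proof.* Relabel so that $\xi_K\ge1/K$. We claim that

$$\mu(B(\xi,s))\asymp s^d\prod_{k\le d}\big(\sqrt{\xi_k}+s\big)^{2\beta_k-1},\qquad 0<s\le1. \tag{4}$$

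First let $s\le1/(2\sqrt K)$. Then $\theta_K\ge1/(4K)$ on the ball. In the coordinates $x_k=\sqrt{\theta_k}$, $k\le d$, the density of $\mu$ on the ball is therefore of order $\prod_{k\le d}x_k^{2\beta_k-1}$.

The ball lies in the box $\{x\ge0:|x_k-\sqrt{\xi_k}|\le s\}$. It contains the box $\{0\le x_k-\sqrt{\xi_k}\le s/(3dK)\}$, because there $0\le\xi_K-\theta_K\le s/K$ and so $\sqrt{\xi_K}-\sqrt{\theta_K}\le s$. The integral of $x_k^{2\beta_k-1}$ over the $k$th side of either box is of order $s(\sqrt{\xi_k}+s)^{2\beta_k-1}$. This proves (4) for such $s$. For larger $s\le1$, both sides are of order one.

The product in (4) is nonincreasing in $s$, since $\beta_k\le1/2$. This proves the lemma for concentric balls, after replacing any radius above one by one. The general case follows from $B(\xi,s)\subset B(\eta,2s)$. ∎

In particular, $\mu(B(\xi,s))\ge cs^d$ for $s\le1$. A maximal separated set therefore covers $\Delta$ with at most $Cs^{-d}$ balls of radius $s$. Also, for every $s>0$,

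$$\int e^{-h(\xi,\theta)^2/(2s^2)}d\mu(\theta)\le\sum_{i\ge0}e^{-i^2/2}\mu\big(B(\xi,(i+1)s)\big)\le C\mu(B(\xi,s)). \tag{5}$$

**Lemma 4** Suppose $f\le\sum_{i=1}^ma_i\mathbf 1_{B_i}$ for balls $B_i$ and numbers $a_i\ge0$. Then some $q\in\mathcal D_m$ satisfies

$$\pi\le\frac Cz\Big(\sum_ia_i\,\mu(B_i)\Big)\,q.$$

*Proof.* It suffices to find, for each ball $B=B(\xi,s)$, a Dirichlet density $q_B$ with $\mathbf 1_B\mathrm{Dir}_\beta\le C\mu(B)q_B$. We then mix the $q_{B_i}$ with weights proportional to $a_i\mu(B_i)$.

Let $S=\{k:\sqrt{\xi_k}\ge2s\}$ and $g(\theta)=\prod_{k\in S}(\theta_k/\xi_k)^{\xi_k/s^2}$. With $\psi(x)=x-1-\log x$, the identity $\sum_k(\theta_k-\xi_k)=0$ gives

$$-s^2\log g(\theta)=\sum_{k\in S}\xi_k\,\psi(\theta_k/\xi_k)+\sum_{k\notin S}(\theta_k-\xi_k). \tag{6}$$

We have $\psi(x^2)=(x-1)^2+2\psi(x)$ and $0\le\psi(x)\le(x-1)^2/x$. So a term with $k\in S$ is at least $(\sqrt{\theta_k}-\sqrt{\xi_k})^2$. On $B$ it is at most $5s^2$, because $\sqrt{\theta_k/\xi_k}\ge1/2$ there. A term with $k\notin S$ is at least $(\sqrt{\theta_k}-\sqrt{\xi_k})^2-8s^2$, and on $B$ it is at most $9s^2$.

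Thus (6) gives $g\ge e^{-9K}$ on $B$, and $g(\theta)\le e^{8K}e^{-h(\xi,\theta)^2/s^2}$ everywhere. By (5), $\int g\,d\mu\le C\mu(B)$. The Dirichlet density $q_B=g\,\mathrm{Dir}_\beta/\int g\,d\mu$ has the required property. ∎

### A.4 Thickening the Level Sets

For $t=1,2,\dots$, let $F_t=\{f\ge e^{-t}\}$. These sets are nonempty, compact, convex and increasing, and

$$f\le\sum_{t\ge1}e^{1-t}\,\mathbf 1_{F_t}. \tag{7}$$

Let $F_t^r$ be the closed $r$-neighborhood of $F_t$. The next lemma says that this thickening costs only a constant factor.

**Lemma 5** $\displaystyle\sum_{t\ge1}e^{-t}\mu(F_t^r)\le Cz$.

*Proof.* For continuous $g\ge0$, write $g^\sharp(\theta)=\max_{B(\theta,r)}g$. Since $F_t^r=\{f^\sharp\ge e^{-t}\}$, the sum is at most $2\int f^\sharp d\mu$. The map $g\mapsto g^\sharp$ is subadditive and positively homogeneous. It therefore suffices to prove $\int g^\sharp d\mu\le C\int g\,d\mu$ for a monomial $g$ of degree $\nu$. After scaling, $g(\theta)=\exp\{-\mathrm{KL}(\xi\|\theta)/r^2\}$ for some $\xi\in\Delta$.

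Writing $h=h(\xi,\theta)$, we have $g^\sharp(\theta)\le e^{-(h-r)_+^2/r^2}\le e^{1-h^2/(2r^2)}$. By (5), $\int g^\sharp d\mu\le C\mu(B(\xi,r))$.

Now let $\xi'_k=(1-r^2)\xi_k+r^2/K$, so that $h(\xi,\xi')\le r$. On $B'=B(\xi',r/(2\sqrt K))$ we have $\sqrt{\theta_k}\ge r/(2\sqrt K)$ and $h(\xi,\theta)\le2r$. Hence, on $B'$,

$$\mathrm{KL}(\xi\|\theta)\le\sum_k\frac{(\xi_k-\theta_k)^2}{\theta_k}=\sum_k\big(\sqrt{\xi_k}-\sqrt{\theta_k}\big)^2\Big(1+\sqrt{\xi_k/\theta_k}\Big)^2\le4K\big(2+4\sqrt K\big)^2r^2.$$

So $g\ge c$ on $B'$, and Lemma 3 gives $\int g\,d\mu\ge c\,\mu(B(\xi,r))$. ∎

### A.5 Two Components

Let $D=\max\{r,\operatorname{diam}F_1\}$, so that $D\le1$.

**Lemma 6** Some $q\in\mathcal D_2$ satisfies $\pi\le C(\sqrt D/r)^{d-1}q$.

*Proof.* Let $\hat\theta$ maximize $f$. The set $F_1$ contains at least $D/r$ points with pairwise distances at least $r$. This is clear if $D=r$. Otherwise, on a segment joining two points at distance $D$, take points at distances $0,r,\dots,\lfloor D/r\rfloor r$ from one end.

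The balls of radius $r/3$ around these points are disjoint and lie in $F_1^r$. By Lemmas 5 and 3,

$$z\ge c\,\mu(F_1^r)\ge c\,\frac Dr\Big(\frac rs\Big)^d\mu(B(\hat\theta,s))\qquad\text{for all }s\ge D. \tag{8}$$

Let $T=1+d\log(1/D)$, and suppose $f(\theta)\ge e^{-T}$. By log-concavity, $\eta=\hat\theta+(\theta-\hat\theta)/T$ lies in $F_1$. For each $k$,

$$|\theta_k-\hat\theta_k|=T|\eta_k-\hat\theta_k|\qquad\text{and}\qquad\eta_k^{1/2}+\hat\theta_k^{1/2}\le2\big(\theta_k^{1/2}+\hat\theta_k^{1/2}\big).$$

It follows that $h(\theta,\hat\theta)\le2T\,h(\eta,\hat\theta)\le2TD$. Therefore

$$f\le\mathbf 1_{B(\hat\theta,2TD)}+D^d\,\mathbf 1_{B(\hat\theta,1)}.$$

Apply Lemma 4, using (8) with $s=2TD$ and with $s=1$. This gives $\pi\le CT^d(D/r)^{d-1}q$ for some $q\in\mathcal D_2$. Since $d\ge2$, the factor $T^dD^{(d-1)/2}$ is bounded for $0<D\le1$. ∎

### A.6 Thin Points of Nested Convex Sets

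A large ball is wasteful only where the level set extends in few directions. The next lemma shows that there are few such places, even when all levels are counted together. It is in the spirit of the quantitative stratification of Cheeger and Naber (2013), although here convexity gives a direct proof.

**Lemma 7** For $r\le s\le1$ and $0\le j\le d-1$, there is a set $T_j(s)\subset\Delta$ with the following properties.

(a) $T_j(s)$ is covered by at most $Cs^{-j}$ balls of radius $s$.

(b) For every $t$ and every $\theta\in F_t\setminus T_j(s)$,

$$\mu(B(\theta,2s))\le C(s/r)^{d-j-1}\,\mu\big(F_t^r\cap B(\theta,2s)\big).$$

(c) $T_0(s)$ is empty if $\operatorname{diam}F_1>2s$.

*Proof.* Put $a=2^{-d}/(6d)$. For $S\subset\{1,\dots,K\}$, call $\theta$ *$S$-thin at level $t$* if $\theta\in F_t$ and

$$\eta\in F_t,\ \ \big|\sqrt{\eta_k}-\sqrt{\theta_k}\big|\le as\ \text{ for all }k\in S\quad\Longrightarrow\quad h(\eta,\theta)\le s.$$

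Let $T_j(s)$ consist of the points that are $S$-thin at some level, for some $S$ with at most $j$ elements. If $\theta$ is $\emptyset$-thin at level $t$, then $F_1\subset F_t\subset B(\theta,s)$. This proves (c).

(a) Fix $S$ with at most $j$ elements, and divide $[0,1]^S$ into at most $Cs^{-j}$ cubes of side at most $as$. Suppose $\theta$ and $\theta'$ are $S$-thin at levels $t\ge t'$, and that $(\sqrt{\theta_k})_{k\in S}$ and $(\sqrt{\theta'_k})_{k\in S}$ lie in the same cube. Then $\theta'\in F_t$, so $h(\theta,\theta')\le s$. One ball of radius $s$ per cube therefore covers all $S$-thin points. Summing over $S$ proves (a).

(b) Fix $\theta\in F_t\setminus T_j(s)$. Define the weights $w_k=s\max\{\sqrt{\theta_k},s\}$ and the norm $\|v\|=\max_k|v_k|/w_k$. For $\eta,\eta'\in\Delta$,

$$\|\eta-\theta\|\le1\ \Longrightarrow\ h(\eta,\theta)\le s, \tag{9}$$

$$\big|\sqrt{\eta_k}-\sqrt{\theta_k}\big|\le as\ \Longrightarrow\ |\eta_k-\theta_k|\le3aw_k, \tag{10}$$

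$$\eta,\eta'\in B(\theta,s)\ \Longrightarrow\ h(\eta,\eta')\ge(s/4)\|\eta-\eta'\|. \tag{11}$$

To see this, let $\delta=|\sqrt{\eta_k}-\sqrt{\theta_k}|$. Then $\delta\max\{\sqrt{\theta_k},\delta\}\le|\eta_k-\theta_k|\le\delta(2\sqrt{\theta_k}+\delta)$, which gives (9) and (10). For (11), use $\sqrt{\eta_k}+\sqrt{\eta'_k}\le4w_k/s$.

We now choose vectors $v^1,\dots,v^{j+1}$ and distinct indices $k_1,\dots,k_{j+1}$ in turn. At step $i$, the set $S=\{k_1,\dots,k_{i-1}\}$ has at most $j$ elements, so $\theta$ is not $S$-thin at level $t$. Let $\eta\in F_t$ witness this. By (9), $\|\eta-\theta\|>1$. Set $v^i=(\eta-\theta)/\|\eta-\theta\|$.

Convexity gives $\theta+v^i\in F_t$, and (10) gives $|v^i_k|\le3aw_k$ for $k\in S$. Choose $k_i$ with $|v^i_{k_i}|=w_{k_i}$. Since $3a<1$, this index is not in $S$.

Consider the square matrix $G_{li}=v^i_{k_l}/w_{k_l}$, of order $j+1\le d$. Its diagonal entries are $\pm1$. In absolute value, the entries below the diagonal are at most $1$ and those above are at most $3a$. Forward substitution shows that its lower triangular part has an inverse of $\ell_\infty$ operator norm at most $2^d$. Hence, for all $\lambda\in\mathbb R^{j+1}$,

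$$\Big\|\sum_i\lambda_iv^i\Big\|\ge\|G\lambda\|_\infty\ge(2^{-d}-3ad)\|\lambda\|_\infty=2^{-d-1}\|\lambda\|_\infty. \tag{12}$$

Take the points $\theta+\sum_i\lambda_iv^i$ in which each $\lambda_i$ is a multiple of $r/(ds)$ in $[0,1/d]$. There are at least $(s/r)^{j+1}$ of them. They lie in $F_t$ by convexity and in $B(\theta,s)$ by (9). By (11) and (12), their pairwise distances are at least $2^{-d-3}r/d$.

The balls of radius $2^{-d-5}r/d$ around these points are thus disjoint and lie in $F_t^r\cap B(\theta,2s)$. By Lemma 3, each has measure at least $c(r/s)^d\mu(B(\theta,2s))$. Adding these measures proves (b). ∎

### A.7 The Upper Bound

*Proof of Theorem 2.* Write $\Psi=\Psi(n,M)$. We first prove the bound using at most $C_0M$ components, for a constant $C_0\ge1$. If $D\le M^{-2}$, Lemma 6 gives $\pi\le C\Psi_1(n,M)q$ with two components. So assume $D>M^{-2}$.

*Step 1: one family of balls.* Put $s_0=M^{-2}/4$ and $s_j=M^{-1/j}$ for $1\le j\le d$, so that $s_0<s_1<\dots<s_d<1$. Let $\sigma_i=2^i\max\{r,s_0\}$ for $i\ge0$, and let $I$ be the first index with $\sigma_I\ge s_d$. For $i<I$, define $j(i)\in\{0,\dots,d-1\}$ by $s_{j(i)}\le\sigma_i<s_{j(i)+1}$. Set

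$$E_i=T_{j(i)}(\sigma_i)\quad(i<I),\qquad E_I=\Delta.$$

Cover each $E_i$ by balls of radius $\sigma_i$. The set $E_I$ needs at most $Cs_d^{-d}=CM$ balls. By Lemma 7(a), the indices with $j(i)=0$ together need at most $C\log(4M)$ balls. For each $j\ge1$, the indices with $j(i)=j$ together need at most

$$C\sum_{i:\,\sigma_i\ge s_j}\sigma_i^{-j}\le2Cs_j^{-j}=2CM.$$

Let $\mathcal B$ consist of all these balls with their radii tripled. It has at most $C_0M$ members.

*Step 2: a radius for each point.* Let $i(\theta)$ be the least $i$ with $\theta\in E_i$, and let $B_\theta=B(\theta,\sigma_{i(\theta)})$. We claim that

$$\mu(B_\theta)\le C\Psi\,\mu(F_t^r\cap B_\theta)\qquad\text{for all } t \text{ and all }\theta\in F_t. \tag{13}$$

If $i=i(\theta)\ge1$, then $\theta\notin E_{i-1}$. Apply Lemma 7(b) with $s=\sigma_{i-1}$ and $j=j(i-1)$. This gives (13), because

$$(s/r)^{d-j-1}\le(s_{j+1}/r)^{d-j-1}\le C\,\Psi_{j+1}(n,M).$$

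If $i(\theta)=0$ and $\sigma_0=r$, then $B_\theta\subset F_t^r$, and (13) holds since $\Psi\ge1$.

The remaining case, $i(\theta)=0$ and $\sigma_0=s_0>r$, cannot occur. In that case $I\ge1$, $j(0)=0$ and $\operatorname{diam}F_1=D>2s_0$, so $E_0$ is empty by Lemma 7(c).

*Step 3: covering one level set.* Fix $t$. We use the Vitali selection (see Stein 1970, Chapter I). For $i=I,I-1,\dots,0$ in turn, select a maximal collection of balls $B_\theta$, with $\theta\in F_t$ and $i(\theta)=i$, that are disjoint from each other and from those already selected. Each ball has measure at least $cr^d$, so the selection is finite.

For every $\eta\in F_t$, the ball $B_\eta$ meets a selected ball of at least the same radius. So the selected balls cover $F_t$ once their radii are doubled.

The center $\theta$ of a selected ball of radius $\sigma_i$ lies in $E_i$, and hence in one of the covering balls $B(\xi,\sigma_i)$ of Step 1. Then $B(\theta,2\sigma_i)\subset B(\xi,3\sigma_i)\in\mathcal B$, and $\mu(B(\xi,3\sigma_i))\le C\mu(B_\theta)$ by Lemma 3. We obtain a subfamily $\mathcal B_t\subset\mathcal B$ that covers $F_t$. By (13) and disjointness,

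$$\sum_{B\in\mathcal B_t}\mu(B)\le C\Psi\,\mu(F_t^r).$$

*Step 4: summing over levels.* Let $a_B=\sum_{t:\,B\in\mathcal B_t}e^{1-t}$. By (7), $f\le\sum_{B\in\mathcal B}a_B\mathbf 1_B$. By Step 3 and Lemma 5,

$$\sum_{B\in\mathcal B}a_B\,\mu(B)\le C\Psi\sum_{t\ge1}e^{-t}\mu(F_t^r)\le C\Psi z.$$

Lemma 4 now gives a mixture $q$ with at most $C_0M$ components and $\pi\le C\Psi q$.

It remains to remove the factor $C_0$. If $M\ge2C_0$, apply the construction with $\lfloor M/C_0\rfloor$ in place of $M$, which changes $\Psi$ by at most a constant factor. If $2\le M<2C_0$, use Lemma 6, since $(\sqrt D/r)^{d-1}\le r^{-(d-1)}\le C\Psi_1(n,M)$. ∎

### A.8 Ridge Instances

*Proof of Proposition 1.* Let $P$ be the symmetric, doubly stochastic matrix that replaces the first $j+1$ coordinates of a vector by their average and keeps the others. Use the words $v_0,v_1,\dots,v_K,v'_1,\dots,v'_K$, with

$$\phi_k(v_0)=\frac1{2K+3},\qquad\phi_k(v_l)=\frac{1+P_{lk}}{2K+3},\qquad\phi_k(v'_l)=\frac{1+\mathbf 1\{k=l\}}{2K+3}.$$

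These are strictly positive probability vectors. The columns $v'_l$ alone have rank $K$, so (A2) holds.

Let $m=\lfloor n/K\rfloor-1$, which lies in $[n/(3K),\,n/K]$. The document contains $m$ copies of each $v_l$ and one copy of each $v'_l$. Its remaining words, if any, are $v_0$. With $\theta^\circ=(1/K,\dots,1/K)$,

$$\frac{L(\theta)}{L(\theta^\circ)}=\prod_{l=1}^K\left(\frac{1+(P\theta)_l}{1+1/K}\right)^m\ \prod_{l=1}^K\frac{1+\theta_l}{1+1/K}.$$

By the arithmetic–geometric mean inequality, both products are at most one, and the second equals one only at $\theta^\circ$. So $\theta^\circ$ is the unique maximizer. The second product is also at least $1/e$.

The second derivative of $-\log(1+x)$ lies in $[1/4,1]$ on $[0,1]$. By Taylor's theorem, the logarithm of the first product lies between $-m|P\theta-\theta^\circ|^2/2$ and $-m|P\theta-\theta^\circ|^2/8$. Since $|y-y^\circ|^2\le|P\theta-\theta^\circ|^2\le K|y-y^\circ|^2$, condition (R$_j$) follows. ∎

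*Proof of Proposition 2.* Let $\theta^\circ\sim\mathrm{Dir}_\alpha$ be the proportions that generate the document. Let $p=(n_v/n)_v$ and $p_\theta=\sum_k\theta_k\phi_k$. Since $\mathbb E|p-p_{\theta^\circ}|^2\le1/n$, there is a $b$ such that, with probability at least $1-\delta$, both $\min_k\theta^\circ_k\ge1/b$ and $|p-p_{\theta^\circ}|\le b/\sqrt n$. We work on this event and let constants depend on $b$ and on the sequence of topics.

We have $\log L(\theta)=\text{const}-n\,\mathrm{KL}(p\|p_\theta)$. For large $n$, the entries of $p_\theta$ are bounded away from zero. Pinsker's inequality and the chi-square bound then give $\mathrm{KL}(p\|p_\theta)\asymp|p-p_\theta|^2$. Uniformly in $\theta$,

$$p_\theta-p=\sum_{k=j+2}^K(\theta_k-\theta^\circ_k)(\phi^0_k-\phi^0_{j+1})+O(n^{-1/2}).$$

By linear independence, the sum has norm of order $|y-y^\circ|$. Therefore

$$cn|y-y^\circ|^2-C\le n\,\mathrm{KL}(p\|p_\theta)\le Cn|y-y^\circ|^2+C.$$

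Applying this at $\theta$ and at $\theta^\circ$ gives (R$_j$). ∎

### A.9 Minimax Rates

*Proof of Corollary 1.* The upper bound is Theorem 2. For $n\ge\max\{n_0,2K\}$, Proposition 1 and Theorem 1(ii) give $R^*\ge c\Psi_j$ for each $j\le d-1$, using instances that satisfy (A1) and (A2). The bound $R(q)\ge1$ covers $j=d$. It also covers smaller $n$, for which $\Psi$ is bounded. Finally, $\Psi(n,M_n)$ is bounded exactly when $M_n=\Omega(n^{j/2})$ for all $j\le d-1$. ∎

*Proof of Corollary 2.* We have $\Psi_j(n,M)\le M$ exactly when $M\ge n^{j(d-j)/(2d)}$. The largest of these exponents is $\tau$, attained at $j=\lfloor d/2\rfloor$ and $j=\lceil d/2\rceil$. So $M=\max\{2,\lceil n^\tau\rceil\}$ gives both upper bounds.

For these two values of $j$, the product

$$M\,\Psi_j(n,M)=n^{(d-j)/2}M^{1-(d-j)/j}$$

equals $n^{2\tau}$ at $M=n^\tau$. It is nonincreasing in $M$ for $j=\lfloor d/2\rfloor$ and nondecreasing for $j=\lceil d/2\rceil$. Hence $M\Psi\ge n^{2\tau}$ for all $M$, and $M+\Psi\ge2\sqrt{M\Psi}\ge2n^\tau$. Corollary 1 completes the proof. ∎

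*Proof of Corollary 3.* Let $j=d/2$, and let $w_i$ be the mixture weights of $q$. After adding components of weight zero, we may apply Lemma 1 with $M=\lfloor bn^{d/8}\rfloor$. Then $\Psi_j=n^{d/4}/M\ge n^{d/8}/b$, and $s^2$ is of order $n^{-1/2}$, with constants depending also on $b$ and $\Lambda$. Since $R(q)\le bn^{d/8}$, inequality (3) and Lemma 1 give

$$\sum_iw_i\,\omega(\kappa_is^2)\ge c/b^2.$$

The function $\omega$ tends to zero at $0$ and at $\infty$. Choose a compact interval $J\subset(0,\infty)$ outside which $\omega\le c/(2b^2)$. The components with $\kappa_is^2\in J$ then have total weight at least $c/(2b^2\max\omega)$. For these components $\kappa_i$ is of order $\sqrt n$, so for large $n$ it exceeds one and equals the concentration. ∎
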